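# Irreducible Error in Spectral Precision Matrix Estimation with Fewer Tapers than Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multitaper estimate of a $p\times p$ spectral matrix is singular when there are $K<p$ tapers, and resolution often rules out a larger $K$. We determine how much of the deficit can be made up by pooling arbitrarily many frequencies. For randomly oriented spectral matrices, $K$ tapers identify exactly the joint law of $K$ Krylov moments. With eigenvalues in an interval of ratio $\kappa$, the average precision matrix consequently has an irreducible relative error. For every $p>K$, even $p=K+1$, this error equals the Chebyshev constant $1/T_{K+1}((\kappa+1)/(\kappa-1))$ up to a root-logarithmic factor. It converges to that constant as $p\to\infty$, and is zero when $K\ge p$. The best nonlinear shrinkage rule can likewise be learned if and only if $K\ge p$. The only obstruction is the eigenvalue assigned to the null space, and we find its exact cost for large $p$. Partial mutual information has a similar floor. In contrast, the conditional independence graph can be recovered from two tapers in any fixed dimension, without sparsity.

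**Index Terms:** Identifiability, partial coherence, random matrix theory, shrinkage, spectral matrix.

## I. Introduction

The spectral precision matrix $C(f)=S^{-1}(f)$ of a $p$-vector-valued time series determines its partial coherences and its conditional independence graph [1]. Walden and Schneider-Luftman [2] studied its estimation from $K<p$ tapers, with $K$ limited by the required resolution. In their setting $p$ is moderate, but there may be thousands of frequencies. Their simulations showed that a Rao-Blackwell estimator and the random matrix estimator of [3] can improve on the inverse Ledoit-Wolf estimator [4]. We ask what the best possible method can achieve in this setting, when it may use all the frequencies together.

Most shrinkage theory concerns a single matrix whose dimension and sample size grow together [5], [6]. So does work on estimating functions of population eigenvalues [7], [8]. Tuning a rule on many parallel problems is the compound approach of Robbins [9]. For non-singular Wishart matrices the mixing distribution can be estimated [10]. With one Gaussian vector per matrix it need not be identifiable, as Letac and Massam showed [11]. Our results cover every $K<p$. They resemble the situation for binomial mixtures, where $K$ trials per unit identify $K$ moments [12].

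Tran, Abramenko and Jung [13] studied graph selection in the real-valued form of our model. They allow large $p$, but require node degrees below $K/3$. Polynomial approximation also governs lower bounds for algorithms that use matrix-vector products [14], [15]. Those bounds use spectra with matching moments, an idea we adopt, and take the dimension much larger than the degree. Here the data may be replicated without limit, so indistinguishability must be exact. We obtain it already at $p=K+1$.

Section II sets up the problem. The contributions are these.

1. Section III characterizes the information in $K$ tapers and constructs explicit ensembles that they cannot distinguish.
2. Section IV finds the irreducible error for the average precision matrix. For large $\kappa$, a small relative error $\varepsilon$ needs about $\min\{p,\frac12\sqrt\kappa\log(1/\varepsilon)\}$ tapers, and this many suffice.
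3. Section V determines when oracle shrinkage is attainable, and the limiting regret when it is not.
4. Section VI shows that consistent estimation of the strength of an edge needs $p$ tapers, whereas deciding its presence needs two.

Section VII evaluates the bounds for the electroencephalogram (EEG) configuration of [2].

## II. Spectral Matrix Estimation at Many Frequencies

### A. Model

At one frequency the tapered Fourier transforms form a $p\times K$ matrix $J=[j_1,\dots,j_K]$, and $\hat S=JJ^H/K$. As in [2], the columns are taken to be independent ${\cal N}^C_p(0,S)$ vectors.

We observe independent matrices $J_1,\dots,J_M$ of this kind. This is the usual idealization for frequencies separated by a bandwidth, or for separate epochs. Their spectral matrices $S_m=C_m^{-1}$ are arbitrary members of
$${\cal S}=\{S: aI_p\le S\le bI_p\},\qquad \kappa=b/a,$$
where $0<a<b$ are known. No smoothness in $m$ is assumed, since $K$ is already as large as the resolution allows.

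The *floor* of a problem with loss $\ell$ is
$${\cal E}=\limsup_{M\to\infty}\ \inf_{\text{estimators}}\ \sup_{S_1,\dots,S_M\in{\cal S}}E\{\ell\},$$
with $p$ and $K\ge1$ fixed. Our lower bounds also hold for the lower limit.

### B. Polynomial Estimators

Let ${\cal P}$ be the real polynomials of degree at most $K$. For $k\le K$ the product $(j_1j_1^H)\cdots(j_kj_k^H)$ has mean $S^k$, as in the moment estimators of [7]. Each $q\in{\cal P}$ therefore gives an unbiased estimator of $q(S)$, with second moments bounded on ${\cal S}$.

We write $T_k,U_k$ for the Chebyshev polynomials and $P_k,Q_k$ for the Legendre functions, of the first and second kinds. Put
$$y(x)=\frac{a+b-2x}{b-a},\qquad y_0=y(0),\qquad w=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
$$\varepsilon_K=\frac1{T_{K+1}(y_0)}=\frac{2w^{K+1}}{1+w^{2K+2}},\qquad A=\frac{K+1}{\sqrt\kappa},\qquad A_*=\max\{1,\sqrt A\}.$$
We also use Chebyshev's formula [16]
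$$\eta_K:=\min_{q\in{\cal P}}\max_{a\le x\le b}\Big|\frac1x-q(x)\Big|=\frac{b-a}{2ab}\,w^K. \tag{1}$$
The optimal error takes the values $\pm\eta_K$ alternately at $K+2$ points. These include $a$ and $b$, because by Rolle's theorem its derivative has at most $K$ zeros in $[a,b]$.

## III. The Information in $K$ Tapers

A *prior* $G$ of dimension $p$ is a distribution for $\sigma\in[a,b]^p$. It generates $S=U\,{\rm diag}(\sigma)U^H$, where $U$ is an independent Haar unitary matrix. Two priors are *equivalent*, written $G\sim G'$, if they give $J$ the same law. We write $\tau(G)=E_G\{{\rm tr}\,C\}/p$.

### A. Krylov Moments

Let ${\cal P}_+$ be the members of ${\cal P}$ that are positive on $[a,b]$, and define
$$\Psi_G(r)=E_G\prod_{i=1}^p r(\sigma_i)^{-1},\qquad r\in{\cal P}_+.$$
Let $u$ be an independent uniformly distributed unit vector. Let $\Phi$ be a fixed $K\times p$ matrix with orthonormal rows.

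**Theorem 1.** *For priors $G,G'$ of dimension $p\ge K$, the following are equivalent.*

1. $G\sim G'$.
2. $\Psi_G=\Psi_{G'}$ *on* ${\cal P}_+$.
3. *The vector $(u^HSu,u^HS^2u,\dots,u^HS^Ku)$ has the same law under both.*
4. *The matrix $\Phi S\Phi^H$ has the same law under both.*

*Proof.* Since $J$ is left-unitarily invariant, its law and the law of $W=J^HJ$ determine each other. Given $\sigma$,
$$W\overset{\rm d}=\sum_i\sigma_iz_iz_i^H, \tag{2}$$
with independent ${\cal N}_K^C(0,I_K)$ vectors $z_i$. Hence, for a $K\times K$ matrix $\Theta\ge0$,
$$E_G\,e^{-{\rm tr}\,\Theta W}=\Psi_G(r_\Theta),\qquad r_\Theta(x)=\det(I_K+x\Theta). \tag{3}$$
So 2 implies 1. Conversely, positive multiples of the $r_\Theta$ with $K$ distinct negative roots fill an open subset of the convex open set ${\cal P}_+$. The function $\Psi_G$ is homogeneous and real analytic on ${\cal P}_+$, so 1 implies 2.

A standard complex Gaussian $p$-vector can be written $z=\|z\|u$, where $\|z\|^2$ is an independent gamma variable of shape $p$. For $q\in{\cal P}$ and small $t$,
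$$\Psi_G(1+tq)=E_G\,e^{-tz^Hq(S)z}=E_G\,(1+t\,u^Hq(S)u)^{-p}.$$
This is the identity for Dirichlet means in [17]. With analyticity it shows that 3 implies 2. Expanding in $t$ gives all moments of the bounded variable $u^Hq(S)u$ for every $q$, so 2 implies 3.

Finally, for any $p\times K$ matrix $\Xi$,
$$E\,e^{2{\rm i}\,{\rm Re}\,{\rm tr}\,\Xi^HJ}=E\,e^{-{\rm tr}\,\Xi^HS\Xi}. \tag{4}$$
By unitary invariance, the right side is the Laplace transform of $\Phi S\Phi^H$ at $\Xi^H\Xi$. Thus 1 and 4 are equivalent. ∎

*Remark 1.* If $K\ge p$, then $\Xi\Xi^H$ ranges over all positive semidefinite matrices. By (4) the law of $J$ then determines the law of $S$, whether or not that law is unitarily invariant.

### B. An Indistinguishable Pair

We define two priors of dimension $K+1$. Under $G_0$ exactly one eigenvalue equals $a$, and under $G_1$ none does. In both, the remaining eigenvalues form equal pairs in $(a,b)$, with one left over at $b$ if parity requires it. Let $x_1<x_2<\cdots$ be the distinct eigenvalues, with multiplicities $n_i\in\{1,2\}$. The doubled values have joint density proportional to
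$$\prod_{i<j}(x_j-x_i)^{n_in_j}. \tag{5}$$
For $K=1$, the spectrum is $(a,b)$ under $G_0$, and $(x,x)$ with $x$ uniform under $G_1$.

These patterns are the two principal representations of moment theory [18]. The densities are Jacobi ensembles, whose connection with random moment sequences appears in [19], [20].

**Theorem 2.** *We have $G_0\sim G_1$. For every continuously differentiable $\phi$,*
$$E_{G_0}{\rm tr}\,\phi(S)-E_{G_1}{\rm tr}\,\phi(S)=-\int_a^b\phi'(x)P_K(y(x))\,dx. \tag{6}$$

*Proof.* Apply Lemma 4 of Appendix A to the curve $v(x)=\psi(x)(1,x,\dots,x^K)^T$. The confluent Vandermonde formula gives
$${\cal V}(v)=Z_1E_{G_1}\prod_i\psi(\sigma_i)-Z_0E_{G_0}\prod_i\psi(\sigma_i). \tag{7}$$
Here $Z_0,Z_1$ normalize (5), and ${\cal V}(v)$ is the integral of $\det[v'(t_1),\dots,v'(t_{K+1})]$ over $a<t_1<\dots<t_{K+1}<b$.

If $\psi=1/r$ with $r\in{\cal P}_+$, a nontrivial linear combination of the components of $v$ is constant. Then ${\cal V}(v)=0$. Taking $r=1$ gives $Z_0=Z_1=Z$, and general $r$ gives $\Psi_{G_0}=\Psi_{G_1}$. Theorem 1 proves the equivalence.

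Call the left side of (6) $\Delta(\phi)$. Put $\psi=1+t\phi$ in (7) and differentiate at $t=0$. The first row of the determinant is $t\phi'$, so
$$-Z\Delta(\phi)={\cal V}\big((\phi,x,\dots,x^K)^T\big).$$
This vanishes for $\phi\in{\cal P}$. By (14) of Appendix A it is also a fixed linear combination of $\phi(a)$, $\phi(b)$ and $\int_a^b(kx^{k-1}\phi-x^k\phi')\,dx$ for $1\le k\le K$.

Integrating by parts and using $\Delta(1)=0$, we obtain $\Delta(\phi)=-\int_a^b\phi'D\,dx$ for some $D\in{\cal P}$. This $D$ is orthogonal to all polynomials of degree below $K$. The signed measure representing $\Delta$ has a unit atom at $a$, so $D(a)=1$. Hence $D(x)=P_K(y(x))$. ∎

### C. Higher Dimensions

Given $a=s_0<s_1<\dots<s_{K+1}=b$, the divided difference at these points annihilates ${\cal P}$ and has coefficients of alternating sign. Normalizing its two parts gives probability measures $\nu_0$, on the even-indexed points, and $\nu_1$, on the odd-indexed points. They agree on ${\cal P}$.

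**Lemma 1.** *(a) In every dimension $p>K$ there are equivalent priors with the same mean eigenvalue distributions as $G_0$ and $G_1$.*

*(b) For any such $\nu_0,\nu_1$, there are equivalent priors of dimension $p$ whose mean eigenvalue distributions converge weakly to $\nu_0$ and $\nu_1$ as $p\to\infty$.*

*Proof.* For a prior $G$ of dimension $n$, let $\mu=\sum_id_i\delta_{\sigma_i}$ be the spectral measure of $S$ at $u$. The weights $d_i$ are Dirichlet$(1,\dots,1)$ and independent of $\sigma$. Thus $E\mu$ is the mean eigenvalue distribution, and the moments of $\mu$ are those in Theorem 1.

Let $q\in{\cal P}$ be nonnegative on $[a,b]$, with $E_G{\rm tr}\,q(S)>0$. Draw $(\sigma,i)$ with weight proportional to $q(\sigma_i)G(d\sigma)$ and append a copy of $\sigma_i$. This defines a prior of dimension $n+1$.

Multiplying the Dirichlet density by $nd_i$ raises its $i$th parameter to two. That is also the effect on $\mu$ of duplicating $\sigma_i$. So the new law of $\mu$ is the old law reweighted by $\int q\,d\mu$. This factor depends only on the first $K$ moments, so the operation preserves equivalence by Theorem 1. Repeating it with $q=1$ proves (a).

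For (b), let $B_0,\dots,B_K$ be the Bernstein basis of ${\cal P}$ on $[a,b]$, which is nonnegative and sums to one. Put $\beta_l=\int B_l\,d\nu_0=\int B_l\,d\nu_1>0$. Starting from $G_i$, apply the operation $\lfloor(p-K-1)\beta_l\rfloor$ times with each $B_l$. Use $q=1$ for the remaining steps.

Under $G_i$, the measure $\mu$ lies in the compact set ${\cal M}_i$ of probability measures carried by the prescribed endpoints and one free point for each pair. The support of its law contains $\nu_i$. Two members of ${\cal M}_i$ differ by a measure with at most $K+1$ atoms, so they coincide if they agree on ${\cal P}$.

By Gibbs' inequality, $\nu_i$ is therefore the unique maximizer of $\prod_l(\int B_l\,d\mu)^{\beta_l}$ on ${\cal M}_i$. The $p$th root of the total reweighting factor converges uniformly to this function. The reweighted law thus concentrates at $\nu_i$, and $E\mu\to\nu_i$. ∎

## IV. The Average Precision Matrix

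Let $\bar C=M^{-1}\sum_mC_m$. Let ${\cal E}_C$ be the floor for the operator-norm relative error $\|\bar C^{-1/2}\hat C\bar C^{-1/2}-I_p\|$.

**Theorem 3.** *If $K\ge p$, then ${\cal E}_C=0$. For every $p>K$ and every $\kappa>1$,*
$$\frac{\varepsilon_K}{8A_*}\le{\cal E}_C\le\varepsilon_K. \tag{8}$$
*For fixed $K$ and $\kappa$, ${\cal E}_C\to\varepsilon_K$ as $p\to\infty$.*

*Proof.* For $K\ge p$, take the mean of $C$ under the estimated mixing distribution of Lemma 6 in Appendix C. This is uniformly consistent by Remark 1.

Now let $K<p$. Define $q\in{\cal P}$ by
$$1-xq(x)=\varepsilon_KT_{K+1}(y(x)). \tag{9}$$
Then $(1-\varepsilon_K)C_m\le q(S_m)\le(1+\varepsilon_K)C_m$. The average of the unbiased estimators of $q(S_m)$ has expected loss at most $\varepsilon_K+O(M^{-1/2})$.

For the lower bound, take equivalent priors with values $\tau_0>\tau_1$ of $\tau$. Draw the $S_m$ independently from one of them. The entire data set has the same law in both cases, while ${\rm tr}\,\bar C/p\to\tau_i$.

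The loss is at least $|{\rm tr}\,\hat C/{\rm tr}\,\bar C-1|$. Let $\hat\tau$ be ${\rm Re}\,{\rm tr}\,\hat C/p$ clipped to $[1/b,1/a]$. The risk under prior $i$ is then at least $E|\hat\tau-\tau_i|/\tau_i-o(1)$, uniformly over estimators. The triangle inequality gives
$${\cal E}_C\ge\frac{\tau_0-\tau_1}{\tau_0+\tau_1}. \tag{10}$$
Lemma 1(a) and Lemma 5 of Appendix B now give (8).

Finally, use Lemma 1(b) with the extremal points of (9). At these points,
$$(1-\varepsilon_K)\int x^{-1}d\nu_0=\int q\,d\nu_0=\int q\,d\nu_1=(1+\varepsilon_K)\int x^{-1}d\nu_1.$$
So the right side of (10) tends to $\varepsilon_K$. ∎

*Remark 2.* Put $z=(K+1)\log(1/w)$. Then $z\ge2A$ and $e^{-z}\le\varepsilon_K\le2e^{-z}$. For $K<p$ and $\varepsilon\le1/e$, it follows that ${\cal E}_C\le\varepsilon$ holds if $z\ge\log(2/\varepsilon)$, and only if
$$z\ge\log\frac1{8\varepsilon}-\frac12\log\log\frac1\varepsilon .$$
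Since $\log(1/w)\sim2/\sqrt\kappa$ for large $\kappa$, this gives the number of tapers quoted in the Introduction.

## V. Oracle Shrinkage

We now estimate each $C_m$ under the Frobenius loss used in [2]. A *shrinkage rule* is any measurable $\delta$ with $\delta(UJ)=U\delta(J)U^H$ for all unitary $U$. This includes the Ledoit-Wolf, Rao-Blackwell and random matrix estimators of [2]. For estimators $\hat C_m$ based on all the frequencies, define the regret
$$\frac1{pM}\sum_mE\|\hat C_m-C_m\|_{\rm F}^2-\inf_\delta\frac1{pM}\sum_mE\|\delta(J_m)-C_m\|_{\rm F}^2,$$
and let ${\cal E}_R$ be its floor.

### A. The Oracle Rule

Let $G^M$ be the empirical distribution of the spectra of $S_1,\dots,S_M$. By equivariance, the average risk of a shrinkage rule equals its integrated risk under $G^M$. The oracle is therefore $\delta_{G^M}$, where $\delta_G(J)=E_G\{C\mid J\}$. Take $J$ of full rank, and let $\Pi$ project onto its column space.

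**Lemma 2.** *The matrix $\delta_G(J)\Pi$ is the same for equivalent priors. If $K<p$, then*
$$\delta_G(J)=\delta_G(J)\Pi+\lambda^\star_G(J)(I_p-\Pi)$$
*for a scalar $\lambda_G^\star(J)\in[1/b,1/a]$.*

*Proof.* The density of $J$ is $h_G(J)=\pi^{-pK}E_G\{(\det C)^Ke^{-{\rm tr}\,J^HCJ}\}$. Differentiating with respect to the complex conjugate of $J$ gives Tweedie's formula $\delta_G(J)J=-\partial\log h_G/\partial\bar J$. This proves the first claim. The second holds because $\delta_G(J)$ commutes with every unitary matrix that fixes the columns of $J$. ∎

Thus only $\lambda^\star_G$ can be unidentifiable. The next lemma bounds its ambiguity.

For $\sigma$ of length $n\ge K$, let $g_\sigma$ be the density of (2). Up to a constant depending on $n$ and $K$, it equals
$$(\det W)^{n-K}\prod_i\sigma_i^{-K}\;E_V\exp\big(-{\rm tr}\,\{V^H{\rm diag}(\sigma)^{-1}VW\}\big),$$
where $V$ is uniform among $n\times K$ matrices with orthonormal columns. It is positive and continuous in $(\sigma,W)$ for $W>0$. Write $\sigma\oplus x$ for $\sigma$ with $x$ appended. Let $e(x)=1/x-q(x)$ be the optimal error in (1).

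**Lemma 3.** *For $K<p$, the function*
$$k_G(W)=E_G\sum_{i=1}^p\big\{\sigma_i^{-1}g_\sigma(W)-e(\sigma_i)\,g_{\sigma\oplus\sigma_i}(W)\big\}$$
*is the same for equivalent priors.*

*Proof.* Put $r=r_\Theta$ as in (3). Since $r(0)=1$, the function $\tilde r(x)=(r(x)-1)/x+q(x)$ belongs to ${\cal P}$. The Laplace transform of $k_G$ at $\Theta$ is
$$E_G\Big\{\prod_jr(\sigma_j)^{-1}\sum_i\frac{\tilde r(\sigma_i)}{r(\sigma_i)}\Big\}=-\frac{d}{dt}\Psi_G(r+t\tilde r)\Big|_{t=0}.$$
Theorem 1 and uniqueness of Laplace transforms complete the proof. ∎

### B. The Cost of the Null Space

**Theorem 4.** *If $K\ge p$, then ${\cal E}_R=0$. If $K<p$, then*
$$\frac p{p-K}\Big[\frac{w^{K+1}}{2a(K+1)}\Big]^2\le{\cal E}_R\le2\eta_0\eta_K. \tag{11}$$
*For fixed $K,a,b$,*
$$\lim_{p\to\infty}{\cal E}_R=\eta_K^2=\frac14\Big(\frac1a-\frac1b\Big)^2w^{2K}.$$

*Proof.* We begin with the lower bounds. Draw the $S_m$ independently from a prior $G$. The expected oracle risk is at most the Bayes risk, and the posterior mean of $C_m$ given all the data is $\delta_G(J_m)$. So the expected regret is at least
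$$\frac1{pM}\sum_mE\|\hat C_m-\delta_G(J_m)\|_{\rm F}^2\ge0.$$
For $K<p$, apply this to equivalent priors $G,G'$. By Lemma 2, $\delta_G-\delta_{G'}$ is a multiple of a projector of rank $p-K$. Its trace has mean $p[\tau(G)-\tau(G')]$. Hence
$${\cal E}_R\ge\frac{E\|\delta_G-\delta_{G'}\|^2_{\rm F}}{4p}\ge\frac{p\,[\tau(G)-\tau(G')]^2}{4(p-K)}.$$
Lemmas 1(a) and 5 give the lower bound in (11). Lemma 1(b), at the alternation points of (1), gives $|\tau(G)-\tau(G')|\to2\eta_K$. Thus $\liminf_p{\cal E}_R\ge\eta_K^2$.

For the upper bounds with $K<p$, put
$$g_G=E_Gg_\sigma,\qquad L=\frac{E_G\sum_ig_{\sigma\oplus\sigma_i}(W)}{p\,g_G(W)},$$
so that $E_GL=1$. The trace of $\delta_G(J)$ depends only on $W$, and so equals $E_G\{{\rm tr}\,C\mid W\}$. It therefore differs from $k_G/g_G$ by at most $p\eta_KL$.

Let $\tilde\lambda_G$ be $(k_G/g_G-{\rm tr}\,\delta_G\Pi)/(p-K)$, clipped to $[1/b,1/a]$. Let $\tilde\delta_G$ be $\delta_G$ with $\tilde\lambda_G$ in place of $\lambda_G^\star$. By Lemmas 2 and 3, this shrinkage rule is the same for equivalent priors. Since $2\eta_0=1/a-1/b$,
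$$|\tilde\lambda_G-\lambda_G^\star|\le\min\{2\eta_0,cL\},\qquad c=\frac{p\,\eta_K}{p-K}. \tag{12}$$
Its excess integrated risk, divided by $p$, is $(1-K/p)E_G(\tilde\lambda_G-\lambda^\star_G)^2$. By (12) this is at most
$$\min\{\,2\eta_0\eta_K,\ \ c^2+4\eta_0c\,E_G|L-1|\,\}. \tag{13}$$
By Lemma 7 of Appendix C, the second expression tends to $\eta_K^2$ as $p\to\infty$, uniformly in $G$. For $K\ge p$, take $\tilde\delta_G=\delta_G$, which has no excess risk.

It remains to learn $\tilde\delta_{G^M}$. Obtain $\hat G$ from the matrices $J_m^HJ_m$ by Lemma 6, and set $\hat C_m=\tilde\delta_{\hat G}(J_m)$. The map $(G,J)\mapsto\tilde\delta_G(J)$ is bounded and continuous on full-rank $J$. For each compact set ${\cal K}$ of such matrices, Lemma 6 gives
$$E\sup_{J\in{\cal K}}\|\tilde\delta_{\hat G}(J)-\tilde\delta_{G^M}(J)\|_{\rm F}\to0,$$
uniformly in $S_1,\dots,S_M$. The density of $J_m$ is at most $\kappa^{pK}$ times that for $S=bI_p$. Hence $\Pr(J_m\notin{\cal K})$ can be made uniformly small. The average risks of $\hat C_m$ and $\tilde\delta_{G^M}$ therefore differ by $o(1)$ as $M\to\infty$. ∎

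## VI. Partial Coherence

Let $p\ge2$. The partial coherence of channels 1 and 2 is $\gamma(S)=|C_{12}|^2/(C_{11}C_{22})$. They are joined in the graph if $\gamma(S_m)>0$ for some $m$.

### A. Strength of an Edge

Edge strength is commonly measured by partial mutual information [21], which we take as the average over frequencies of ${\cal I}(S)=-\log(1-\gamma(S))$. Let ${\cal E}_I$ be its floor under absolute error.

**Theorem 5.** *If $K\ge p$, then ${\cal E}_I=0$. For every $p>K$,*
$$\frac{2w^{K+1}}{3A_*}\le Q_K(y_0)\le{\cal E}_I\le4\,{\rm artanh}(w^{K+1}).$$

*Proof.* The first claim follows from Remark 1 and Lemma 6. With subscripts denoting deleted channels, Jacobi's formula for minors gives
$${\cal I}(S)=\log\det S_{-1}+\log\det S_{-2}-\log\det S_{-12}-\log\det S.$$
Take $p=K+1$. By part 4 of Theorem 1, each of the first three terms has the same mean under $G_0$ and $G_1$. By (6) and Neumann's integral (15), the means of the last term differ by $2Q_K(y_0)$. The argument for (10) gives ${\cal E}_I\ge Q_K(y_0)$, and Lemma 5 bounds $Q_K(y_0)$ below. For larger $p$, append independent channels of variance $a$.

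For the upper bound, choose $q\in{\cal P}$ with
$$\frac1x-q'(x)=\frac{U_K(y(x))}{x\,U_K(y_0)}.$$
Replace each $\log\det$ above by an unbiased estimator of ${\rm tr}\,q(\cdot)$, and average over frequencies. The bias at one frequency is, up to sign, $\int_a^b(1/x-q')N\,dx$. Here
$$N=(N_S-N_{S_{-1}})-(N_{S_{-2}}-N_{S_{-12}}),$$
and $N_S(x)$ counts the eigenvalues of $S$ up to $x$. By interlacing, each bracket is 0 or 1, so $|N|\le1$.

For $0<\theta<\pi$ we have
$${\rm sgn}\,U_K(\cos\theta)=\frac4\pi\sum_{l\ \rm odd}\frac{\sin l(K+1)\theta}l,\qquad \frac{\sin\theta}{y_0-\cos\theta}=2\sum_{l\ge1}w^l\sin l\theta.$$
The first series shows that ${\rm sgn}\,U_K$ is orthogonal on $[-1,1]$ to polynomials of degree below $K$. Together the series give
$$\int_a^b\Big|\frac1x-q'\Big|dx=\int_{-1}^1\frac{{\rm sgn}\,U_K(y)}{y_0-y}\,dy=4\,{\rm artanh}(w^{K+1}).$$
The stochastic error is $O(M^{-1/2})$. ∎

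### B. Presence of an Edge

Put $\bar\gamma=M^{-1}\sum_m\gamma(S_m)$.

**Theorem 6.** *Fix $p,K,a,b$, and consider testing $\bar\gamma=0$ against $\bar\gamma\ge\gamma_M>0$, with both error probabilities tending to zero uniformly.*

1. *For $K\ge2$ this is possible with $\gamma_M=(\log M)^{2p+3}/\sqrt M$.*
2. *For every $K$ it is impossible if $\gamma_M=o(M^{-1/2})$.*
3. *For $K=1$ it is impossible even for some constant $\gamma_M>0$.*

*Proof.* 1. With $R=(\log M)/a$, define for $x\in\mathbb C^p$
$$F(x)=\pi^{-p}\int_{\|\zeta\|^2\le R}\zeta_1\bar\zeta_2\cos(2\,{\rm Re}\,\zeta^Hx)\,d\zeta .$$
Then $|F|=O(R^{p+1})$. For $x\sim{\cal N}_p^C(0,S)$ the cosine has mean $e^{-\zeta^HS\zeta}$. Hence $EF(x)=\det(C)C_{12}+O(e^{-aR/2})$, uniformly on ${\cal S}$.

Use the first two columns of each $J_m$ to form
$$\hat\theta=\frac1M\sum_m{\rm Re}\,\{F(j_{m,1})\overline{F(j_{m,2})}\}.$$
Its standard deviation is $O((\log M)^{2p+2}/\sqrt M)$. Its mean is within $O(M^{-1/2})$ of
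$$\theta=\frac1M\sum_m(\det C_m)^2|(C_m)_{12}|^2.$$
Now $\theta=0$ when $\bar\gamma=0$, and always $\theta\ge b^{-2p-2}\bar\gamma$. By Chebyshev's inequality, it suffices to reject when $\hat\theta>(\log M)^{2p+5/2}/\sqrt M$.

2\. Let the null be $S_m=\frac12(a+b)I_p$. For the alternative, set the $(1,2)$ and $(2,1)$ entries of $S_m$ to $\pm\frac12(a+b)\sqrt{\gamma_M}$, with an independent fair sign for each $m$. Then $\bar\gamma=\gamma_M$. A Gaussian integral shows that the likelihood ratio has second moment
$$\big[\tfrac12(1-\gamma_M)^{-2K}+\tfrac12(1+\gamma_M)^{-2K}\big]^M=[1+O(\gamma_M^2)]^M\to1.$$
So the total variation distance tends to zero.

3\. Use Theorem 2 with $K=1$, appending independent channels if $p>2$. Under $G_1$ we have $\gamma=0$, whereas $E_{G_0}\gamma>0$. The data have the same law in both cases. ∎

Applying part 1 to each pair of channels recovers the graph whenever every edge has mean partial coherence at least $\gamma_M$.

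*Remark 3.* Two tapers reveal the average of $|C_{12}|^2$ weighted by the unknown positive factor $(\det C)^2$. This factor distorts magnitudes but preserves zeros, which explains the contrast between Theorems 5 and 6.

## VII. The EEG Configuration

The EEG study in [2] has $p=10$ and $K=8$. For three illustrative values of $\kappa$, Theorems 3 and 5 give the following ranges, rounded outwards.

| $\kappa$ | ${\cal E}_C$ | ${\cal E}_I$ (nats) |
|---|---|---|
| 10 | 0.0004 to 0.0056 | 0.001 to 0.012 |
| 100 | 0.039 to 0.32 | 0.10 to 0.67 |
| 1000 | 0.10 to 0.86 | 0.37 to 2.6 |

These are worst-case errors over ${\cal S}$, rather than errors for that recording. No number of frequencies or epochs removes them. With two more tapers, both floors are zero.

## VIII. Concluding Discussion

Pooling frequencies can learn the oracle shrinkage of every nonzero sample eigenvalue, and it can learn the graph. It cannot in general learn the null-space eigenvalue, the average precision matrix or the edge strengths. For the last two, polynomial estimators of degree $K$ nearly attain the floor in every dimension $p>K$.

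Some questions remain open. At fixed $p$, the bounds in (8) differ by the factor $8A_*$, and the exponential rates in (11) differ by a factor of two. Also, our estimators are designed to attain limits as $M\to\infty$. The number of frequencies they need may grow very rapidly with $p$ and $K$, particularly in Theorem 6, and we have not determined the best such dependence.

## Appendix

### A. Result Required for Theorem 2

The following identity is a form of de Bruijn's integration formulas [22]. Let $v:[a,b]\to\mathbb R^{K+1}$ be continuously differentiable. For an eigenvalue pattern of Section III-B, form a square matrix $Y$ by listing the columns $v(x_i)$ in order, each followed by $v'(x_i)$ if $n_i=2$. Write $\int_{(0)}$ and $\int_{(1)}$ for Lebesgue integration over the ordered doubled values in the patterns of $G_0$ and $G_1$.

**Lemma 4.** ${\cal V}(v)=\int_{(1)}\det Y-\int_{(0)}\det Y$.

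*Proof.* Work in the exterior algebra of $\mathbb R^{K+1}$. The 2-form $\Omega(x)=\int_a^xv\wedge v'\,dt$ commutes with every element. We claim that
$$\sum_{k\ge0}\int_{a<t_1<\dots<t_k<x}v'(t_1)\wedge\dots\wedge v'(t_k)\,dt=(1-v(a))\wedge e^{\Omega(x)}\wedge(1+v(x)). \tag{14}$$
Both sides equal 1 at $x=a$, and both solve $X'=X\wedge v'$. For the right side this follows from
$$v\wedge v'\wedge(1+v)+v'=(1+v)\wedge v'.$$
This proves (14). Now take its component of degree $K+1$ at $x=b$. The form $\Omega^d/d!$ is the integral of a product of $d$ factors $v\wedge v'$ over ordered points. The term containing $-v(a)$ gives the pattern of $G_0$, and the other term gives that of $G_1$. ∎

### B. Bounds for the Indistinguishable Pair

**Lemma 5.** *With $\tau_i=\tau(G_i)$,*
$$Q_K(y_0)\ge\frac{2w^{K+1}}{3A_*},\qquad \tau_0-\tau_1\ge\frac{w^{K+1}}{a(K+1)},\qquad \frac{\tau_0-\tau_1}{\tau_0+\tau_1}\ge\frac{\varepsilon_K}{8A_*}.$$

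*Proof.* Put $n=K+1$ and $w=e^{-\xi}$. Then $\cosh\xi=y_0$ and $\sinh\xi=2\sqrt{ab}/(b-a)$. The integrals of Neumann and Heine [23, §14.12] state that
$$Q_K(y_0)=\frac12\int_{-1}^1\frac{P_K(y)}{y_0-y}\,dy=\int_0^\infty\rho(t)^{-n}dt, \tag{15}$$
where $\rho(t)=\cosh\xi+\sinh\xi\cosh t$.

For $0\le t\le1$,
$$w\rho(t)=1+(1-w^2)\sinh^2(t/2)\le1+1.1\,t^2/\sqrt\kappa.$$
So $\rho(t)^{-n}\ge w^ne^{-1.1At^2}$. Integrating over $[0,1/A_*]$ and using Jensen's inequality gives $Q_K(y_0)\ge e^{-1.1/3}w^n/A_*$. This proves the first bound.

Next take $\phi(x)=1/x$ in (6), and differentiate (15) in $\xi$. This gives
$$\sqrt{ab}\,(\tau_0-\tau_1)=-\frac2n\frac{d}{d\xi}Q_K(\cosh\xi)=2\int_0^\infty\frac{\sinh\xi+\cosh\xi\cosh t}{\rho(t)^{n+1}}\,dt.$$
The numerator is at least $\rho(t)$, and also at least $\rho'(t)\coth\xi$. Since $2\coth\xi\ge\sqrt\kappa$,
$$\sqrt{ab}\,(\tau_0-\tau_1)\ge\max\{2Q_K(y_0),\ w^n/A\}. \tag{16}$$
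The second bound follows.

For the third, put $s(x)=(x-a)(b-x)/x$. Its divided difference is $s[x,x']=ab/(xx')-1$. Let $\omega$ be the density (5). Since $s$ vanishes at $a$ and $b$, the sum of $\partial(s(x_i)\omega)/\partial x_i$ over the doubled values integrates to zero. Under either prior this reads
$$0=E\Big\{\sum_{n_i=2}s'(x_i)+\sum_{i<j}n_in_js[x_i,x_j]\Big\}=E\sum_{i<j}s[\sigma_i,\sigma_j].$$
Hence $X=\sqrt{ab}\,{\rm tr}\,C$ satisfies
$$(EX)^2\le EX^2=n(n-1)+ab\,E\,{\rm tr}\,C^2\le n^2+\sqrt\kappa\,EX.$$
So $EX\le n+\sqrt\kappa$, which means $\sqrt{ab}\,\tau_i\le1+1/A$.

By (16), the required ratio is now at least $w^n/4$ if $A\le1$, and at least $w^n/(3\sqrt A)$ if $A\ge1$. Finally, $w^n\ge\varepsilon_K/2$. ∎

### C. Two Convergence Results

**Lemma 6.** *Let $\{{\cal L}_\theta\}$ be a weakly continuous family of laws on a Euclidean space, indexed by a compact metric space. Write ${\cal L}_G=\int{\cal L}_\theta\,G(d\theta)$. Suppose one independent observation is drawn from each ${\cal L}_{\theta_m}$, and let $G^M$ be the empirical distribution of $\theta_1,\dots,\theta_M$. There is an estimator $\hat G$ such that*
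$$\sup_{\theta_1,\dots,\theta_M}E|H(\hat G,G^M)|\to0$$
*for every continuous $H$ that vanishes whenever its two arguments give the same mixture.*

*Proof.* Take continuous functions $\chi_1,\chi_2,\dots$, bounded by one, whose integrals determine a law. Define $d({\cal L},{\cal L}')=\sum_l2^{-l}|\int\chi_l\,d({\cal L}-{\cal L}')|$. The empirical law of the data has expected distance at most $M^{-1/2}$ from ${\cal L}_{G^M}$.

From a countable dense set of mixing distributions, choose the first $\hat G$ whose mixture minimizes the distance to the empirical law to within $M^{-1/2}$. Then $E\,d({\cal L}_{\hat G},{\cal L}_{G^M})\le3M^{-1/2}$. By compactness, for each $\epsilon>0$ there is a constant $c_\epsilon$ with $|H(G,G')|\le\epsilon+c_\epsilon d({\cal L}_G,{\cal L}_{G'})$. The result follows. ∎

**Lemma 7.** *For fixed $K,a,b$, we have $\int|g_{\sigma\oplus x}-g_\sigma|\to0$ as $p\to\infty$, uniformly over $\sigma\in[a,b]^p$ and $x\in[a,b]$.*

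*Proof.* Given any sequence of $(\sigma,x)$, pass to a subsequence on which $p^{-1}\sum_i\sigma_i^2$ converges. Subtract $(\sum_i\sigma_i)I_K$ from (2) and divide by $\sqrt p$. With or without the extra term, the result converges in law to the same nondegenerate Gaussian on Hermitian matrices.

Both characteristic functions are bounded in modulus by $(1+a^2\|\Theta\|_{\rm F}^2/p)^{-p/2}$. This decreases in $p$ and is integrable for $p>K^2$. By Fourier inversion, both densities converge pointwise to the Gaussian density. Scheffé's lemma gives convergence in $L^1$. ∎
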